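# A SHORT PROOF OF ZHANG'S ORACLE INEQUALITY FOR EMPIRICAL BAYES AND COMPOUND ESTIMATION OF NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang (1997) showed that a kernel empirical Bayes estimator of normal means has nearly the risk of a truncated Bayes rule, uniformly in the prior. We give a short, self-contained proof with the same constants. It rests on an algebraic identity for the excess risk and on second and fourth moments of the kernel estimate at a single point. The argument also gives a two-sided bound and shows that the logarithmic term in the bound can be dropped. Dependent means are discussed as well.

*Key words and phrases:* Compound estimation, empirical Bayes, kernel estimate, normal distribution, oracle inequality.

## 1. Introduction

Let $(X_j,\theta_j)$, $1\le j\le n$, be independent pairs with $X_j|\theta_j\sim N(\theta_j,1)$, and put $G_n(x)=n^{-1}\sum_jP\{\theta_j\le x\}$. The laws of the $\theta_j$ are arbitrary and may change with $n$. This covers both problems of Robbins (1951, 1956): the compound problem, where the $\theta_j$ are constants, and the empirical Bayes (EB) problem, where they are independent and identically distributed (IID). If $\widehat t_n(\cdot)$ is a rule computed from all the observations, its risk is

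$$R_n=\frac1n\sum_{j=1}^nE(\widehat t_n(X_j)-\theta_j)^2. \tag{1}$$

Zhang (1997, Theorem 1) bounded (1), uniformly in $G_n$, for a rule based on a Fourier kernel estimate of the mixture density. Zhang (2005, Theorem 6.1) relaxed the condition on the truncation level. Other rules were studied by Brown and Greenshtein (2009), who used a normal kernel, and by Jiang and Zhang (2009), who estimated the prior by maximum likelihood. Chen and Wu (2026) gave a simpler route to regret bounds of the Jiang–Zhang type for light-tailed priors. The inequalities in the last two papers compare two normal mixtures, so they do not apply to the Fourier estimate, which can be negative.

The original proof has three stages. It first bounds higher moments of the $L^2$ and supremum norms of the density error, through the empirical characteristic function. It then expands the risk at a new observation around the untruncated Bayes rule and estimates three terms separately, tracking the truncation error and the kernel bias. Finally, a mean square calculation passes from the new observation to the sample points.

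We keep the passage through a new observation, but analyze an auxiliary rule in which the density error is exactly centered. An identity writes its excess risk over the *truncated* Bayes rule as a term of mean zero plus a remainder that can be bounded point by point. One deterministic inequality then returns to the actual estimator, handling the kernel bias and the reuse of the data together. No bound on the supremum of the noise is needed, and neither the truncation error nor its cross term with the bias appears.

## 2. Risk Bounds for Normal Means

Let $\varphi$ be the standard normal density. For $0<\rho\le1$ write

$$f(x)=\int\varphi(x-\theta)dG_n(\theta),\qquad m=\max(f,\rho),\qquad g=f'/m.$$

The truncated Bayes rule is $x+g(x)$. Let $\lambda\sim G_n$ and $Y|\lambda\sim N(\lambda,1)$, so that $(Y,\lambda)$ has the law of a pair $(X_j,\theta_j)$ chosen at random. Since $f'(x)=\int(\theta-x)\varphi(x-\theta)dG_n(\theta)$, expanding the square gives the familiar formula

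$$E(Y+s(Y)-\lambda)^2=1+\int(fs^2-2f's)\,dx \tag{2}$$

for bounded Borel functions $s$. Hence the truncated Bayes rule has risk $1-J(\rho,G_n)$, where

$$J(\rho,G_n)=\int(2m-f)g^2dx=\int\Big(\frac{f'}{f}\Big)^2\Big(2-\frac fm\Big)\frac fm\,f\,dx\in[0,1]. \tag{3}$$

Zhang's estimator of $\theta_j$ is $\widehat t_n(X_j)$, where

$$\widehat t_n(x)=x+\frac{\widehat f'(x)}{\max(\widehat f(x),\rho)},\quad \widehat f(x)=\frac1n\sum_{j=1}^nK(x-X_j),\quad K(x)=\frac1{2\pi}\int_{-a}^ae^{itx}dt=\frac{\sin ax}{\pi x}. \tag{4}$$

**Theorem 1.** *Suppose $a=a_n$ and $\rho=\rho_n\in(0,1]$ satisfy $\sqrt{2\log n}\le a=O(\sqrt{\log n})$ and $\delta=\rho^{-1}\sqrt{a/n}\to0$. Then the risk of* (4) *satisfies*

$$\big|R_n-1+J(\rho,G_n)\big|\le(1+o(1))\Big\{\frac a{\sqrt3}+\sqrt{-\log(\rho^2)}\Big\}^2\frac a{\pi\rho n}, \tag{5}$$

*with an $o(1)$ determined by $(n,a,\rho)$ alone. In particular, the excess risk over the truncated Bayes rule is $O(1)(\log n)^{3/2}/(\rho n)$, uniformly in $G_n$.*

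Theorem 1 of Zhang (1997) is the upper bound on $R_n$ in (5), under the stronger condition $a/(\rho\sqrt n)=\delta\sqrt a\to0$. In view of Zhang (2005), we claim no novelty for weakening that condition. The proof occupies Sections 3–5. A few further lines give the following refinement.

**Theorem 2.** *Under the conditions of Theorem* 1, $\ |R_n-1+J(\rho,G_n)|\le(1+o(1))\,a^3/(3\pi\rho n)$.

The rest of this section concerns dependent means and is not used in the proofs. Conditioning on the means in Theorem 1 gives the next statement.

**Corollary 1.** *Let $\theta_1,\ldots,\theta_n$ have any joint law, and given them let the $X_j$ be independent $N(\theta_j,1)$ variables. Then* (5) *holds with $EJ(\rho,\mathbb G_n)$ in place of $J(\rho,G_n)$, where $\mathbb G_n$ is the empirical distribution of the $\theta_j$.*

Section 5 of Zhang (1997) mentions possibly dependent means, although the moment bound (17) of that paper relies on independence. The following example shows that under arbitrary dependence the benchmark $J(\rho,G_n)$ cannot be kept.

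**Example 1.** Take $a=\sqrt{2\log n}$ and $1/\rho=2\pi\lceil n^{1/4}\rceil$. For $0\le\beta\le\min(b,1-b)$, let $G_{b,\beta}$ have density $\rho(1-b)$ on $(-1/\rho,0)$ and $\rho(b+\beta\cos\theta)$ on $(0,1/\rho)$. Its mixture density satisfies $f\le\rho$.

Let $r$ be the distance from $x$ to $\{0,\pm1/\rho\}$. Up to errors $O(e^{-r^2/2})$ in value and derivative, $f(x)/\rho$ equals $b+\beta e^{-1/2}\cos x$ on $(0,1/\rho)$ and is piecewise constant elsewhere. By (3),

$$J(\rho,G_{b,\beta})=\rho\int(2-f/\rho)(f'/\rho)^2dx=\frac{(2-b)\beta^2}{2e}+O(\rho).$$

Choose $(b,\beta)=(1/4,3/20)$ or $(3/4,1/4)$ by one toss of a fair coin, and then draw IID means from $G_{b,\beta}$. Here $G_n=G_{1/2,1/5}$, so $1-J(\rho,G_n)\to1-96/(3200e)$. Theorem 1, applied given the coin, yields $R_n\to1-94/(3200e)$. The excess risk thus has a positive limit, while the right side of (5) tends to zero.

## 3. Moments of the Kernel Estimate

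From now on $k\in\{0,1\}$, the conditions of Theorem 1 hold, and $n$ is so large that $1\le a\le n$ and $1/\rho\le\sqrt n$. All $O$ and $o$ terms are uniform in the laws of the $\theta_j$. By (4) and the Plancherel identity,

$$|K^{(k)}|\le\frac{a^{k+1}}\pi,\qquad\int (K^{(k)})^2dx=\frac{a^{2k+1}}{(2k+1)\pi}. \tag{6}$$

Let $V=\widehat f-E\widehat f$. At each point, $V^{(k)}$ is a sum of $n$ independent centered variables. Bounding each variance by the uncentered second moment gives

$$E\{V^{(k)}(x)\}^2\le\frac1n\int\{K^{(k)}(u)\}^2f(x-u)du,\qquad\int E(V^{(k)})^2dx\le\frac{a^{2k+1}}{(2k+1)\pi n}. \tag{7}$$

**Lemma 1.** *At every $x$, for $U=V$ and for $U=V'$,*

$$E\{(1+|V|/\rho)U^2\}\le(1+\delta)EU^2.$$

**Proof.** Write $U=\sum u_j$ and $V=\sum v_j$, where $(u_j,v_j)$ is the centered contribution of $X_j$. By (6), (7) and $f\le1/\sqrt{2\pi}$, we have $|v_j|\le2a/(\pi n)$ and $EV^2\le a/(\pi\sqrt{2\pi}\,n)$. Independence and the Schwarz inequality give

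$$
\begin{aligned}
EU^2V^2&=\sum_jEu_j^2v_j^2+\sum_{i\ne j}\big(Eu_i^2\,Ev_j^2+2Eu_iv_i\,Eu_jv_j\big)\\
&\le\Big\{\Big(\frac{2a}{\pi n}\Big)^2+3EV^2\Big\}EU^2\le\frac anEU^2.
\end{aligned}
$$

Hence $E|V|U^2\le(EU^2V^2\cdot EU^2)^{1/2}\le\rho\delta\,EU^2$. ∎

## 4. Proof of Theorem 1 (Part I)

Consider the auxiliary rule $x+h(x)$ obtained from (4) on replacing $\widehat f$ by $f+V$:

$$M=\max(f+V,\rho),\qquad h=(f'+V')/M.$$

Let $\widetilde R_n=E(Y+h(Y)-\lambda)^2$ be its risk when $(Y,\lambda)$ is independent of $V$. Put

$$c=1-f/m\in[0,1],\qquad Q=(fh^2-2f'h)-(fg^2-2f'g)+2cgV'.$$

The last term of $Q$ has mean zero at every $x$. Since $h$ is bounded by a constant and $f,f'$ are integrable, (2) and the Fubini theorem give

$$\widetilde R_n-1+J(\rho,G_n)=\int EQ\,dx. \tag{8}$$

The main step is purely algebraic.

**Lemma 2.** *At every $x$, $\ |Q|\le\rho^{-1}(1+|V|/\rho)\,(|V'|+|gV|)^2$.*

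**Proof.** Let $d=M-m$, so that $|d|\le|V|$. Substituting $f=(1-c)m$, $f'=mg$ and $V'=Mh-mg=m(h-g)+dh$, we obtain the identity

$$Q=f(h-g)^2+2cdgh. \tag{9}$$

Put $B=|V'|+|gd|$. Since $M(h-g)=V'-gd$ and $Mh=V'+mg$, it follows that

$$\rho|Q|\le M|Q|\le(f/M)B^2+2c|gd|\,(|V'|+m|g|).$$

If $cd=0$, the lemma follows from $f/M\le(M+|V|)/M\le1+|V|/\rho$.

Otherwise $f<\rho=m<M=f+V$. Then $f/M\le1-c$, $d>0$ and $V=d+cm$. Using $2|gd||V'|\le B^2$ and $|gd|\le B$, we get

$$\rho|Q|\le(1-c)B^2+cB^2+2cm|g|B\le(B+cm|g|)^2=(|V'|+|gV|)^2.\qquad∎$$

Insert Lemma 2 into (8) and apply the Minkowski inequality for the measure $(1+|V|/\rho)\,dP\,dx$. By Lemma 1,

$$\big|\widetilde R_n-1+J(\rho,G_n)\big|\le\frac{1+\delta}\rho\Big\{\Big(\int E(V')^2dx\Big)^{1/2}+\Big(\int g^2EV^2dx\Big)^{1/2}\Big\}^2. \tag{10}$$

To bound $g$ we adapt the Jensen argument of Zhang (1997, Lemma 2). The number $g(x)$ is the mean of the distribution that puts mass $\varphi(x-\theta)dG_n(\theta)/m(x)$ at $\theta-x$ and the remaining mass $c(x)$ at $0$. By the convexity of $e^{t^2/2}$,

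$$e^{g^2/2}\le c+\frac1{\sqrt{2\pi}\,m}\le\frac2\rho,\qquad\text{so that}\qquad|g|\le L=\sqrt{2\log(2/\rho)}=O(a). \tag{11}$$

Combining (7), (10) and (11),

$$\big|\widetilde R_n-1+J(\rho,G_n)\big|\le(1+\delta)\Big\{\frac a{\sqrt3}+L\Big\}^2\frac a{\pi\rho n}. \tag{12}$$

Since $L\le\sqrt{-\log(\rho^2)}+2$ and $a\to\infty$, this is (5) with $\widetilde R_n$ in place of $R_n$. Also $\widetilde R_n=O(1)$, because $a^3/(\rho n)\le a^3/\sqrt n\to0$.

## 5. Proof of Theorem 1 (Part II)

The right side of (5) is of exact order $a^3/(\rho n)$, that is, $(\log n)^{3/2}/(\rho n)$. It therefore suffices to show that

$$R_n-\widetilde R_n=O\big(a^2/(\rho n)\big). \tag{13}$$

We resample one observation, as in Section 5 of Zhang (1997) and in the stability arguments of Bousquet and Elisseeff (2002). Let $I$ be uniform on $\{1,\ldots,n\}$ and independent of the pairs. Take $(Y,\lambda)=(X_I,\theta_I)$, so that $R_n=E(\widehat t_n(Y)-\lambda)^2$.

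Form a second sample by replacing $X_I$ with the $I$th entry of an independent copy of the data. Given $I=j$, this sample is independent of $(X_j,\theta_j)$ and has the law of $(X_1,\ldots,X_n)$. As that law does not depend on $j$, the second sample is independent of $(Y,\lambda)$. We may thus compute $V$, $M$ and $h$ from it, while $\widehat f$ and $\widehat t_n$ still refer to the original sample.

Now $\widehat f$ differs from $f+V$ only by the change in one summand and by the bias $E\widehat f-f$. By (4), $E\widehat f$ is the Fourier inversion integral of $f$ restricted to $[-a,a]$, and the characteristic function of $f$ has modulus at most $e^{-t^2/2}$. Hence, by (6) and $e^{-a^2/2}\le1/n$, at every $x$ and for every sample,

$$\big|\widehat f^{(k)}-(f+V)^{(k)}\big|\le\frac{2a^{k+1}}{\pi n}+\frac1\pi\int_a^\infty te^{-t^2/2}dt\le\frac{a^{k+1}}n.$$

With $\widehat M=\max(\widehat f,\rho)$, it follows that

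$$\Big|\frac{\widehat f'}{\widehat M}-h\Big|=\frac{|(\widehat f'-f'-V')-h(\widehat M-M)|}{\widehat M}\le\frac{a^2+a|h|}{\rho n}.$$

Evaluate this at $Y$ and use the triangle inequality in $L^2(P)$. Since $\{Eh^2(Y)\}^{1/2}\le1+\widetilde R_n^{1/2}$,

$$\big|R_n^{1/2}-\widetilde R_n^{1/2}\big|\le\frac{a^2+a(1+\widetilde R_n^{1/2})}{\rho n}.$$

As $\widetilde R_n=O(1)$ and $a^2/(\rho n)\to0$, this proves (13) and Theorem 1. ∎

**Proof of Theorem 2.** By (7), (10) and (13), we need only show that $n\int g^2EV^2dx=o(a^3)$. By (3), $\int g^2f\,dx\le1$. Since $\int|f'|dx\le\int|\varphi'|dx\le1$,

$$\int|f(x-u)-f(x)|dx\le\min(2,|u|)\le\sqrt{2|u|}.$$

Thus (6), (7), (11) and the change of variable $v=au$ give

$$n\int g^2EV^2dx\le\int K^2(u)\big(1+L^2\sqrt{2|u|}\big)du=\frac a\pi+L^2\sqrt{2a}\int\frac{\sin^2v}{\pi^2|v|^{3/2}}dv=O(a^{5/2}).\qquad∎$$

## References

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499-526.

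Brown, L. D. and Greenshtein, E. (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.* **37**, 1685-1704.

Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647-1684.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148. Univ. of California Press, Berkeley.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163. Univ. of California Press, Berkeley.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7**, 181-193.

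Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.
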